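\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EN}{\mathbb{E}_N}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Sharp Local and Global Identifiability of Kronecker-structured Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many $K$th-order tensors the $\ell_1$-regularized dictionary learning objective needs in order to identify the $m_k\times p_k$ factors of a Kronecker-structured dictionary. The best previous guarantee placed a local minimum within distance $\eps_k$ of the $k$th factor using $\max_k\mathcal{O}(m_kp_k^3\eps_k^{-2})$ samples. We show that $\max_k\mathcal{O}(\lambda^2p_k^2\eps_k^{-2})$ samples suffice, where $\lambda\le1$ is the normalized regularization parameter, and that this order is optimal for the objective. The upper bound covers separable and non-separable supports, needs only bounded and uncorrelated coefficients, and has no exponential dependence on $K$. Under a stronger sparsity and incoherence condition, we prove that every global minimizer is close to the generating factors, up to signed permutations of their columns.
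\end{abstract}

\section{Introduction}
Images, videos and hyperspectral cubes are arrays with several modes. A dictionary for such data can respect this structure by being a Kronecker product of small \emph{coordinate dictionaries}, one for each mode. A Kronecker-structured (KS) dictionary with factors of size $m_k\times p_k$ has $\sum_km_kp_k$ parameters instead of $\prod_km_kp_k$, so dictionary learning (DL) should require far fewer samples.

Shakeri, Sarwate and Bajwa~\cite{ssb} confirmed this for the usual $\ell_1$-regularized objective. They showed that $\max_k\mathcal{O}(m_kp_k^3\eps_k^{-2})$ samples yield a local minimum whose $k$th factor has Frobenius error below $\eps_k$. Their theorem assumes that each support is a Cartesian product. They left open whether the rate is tight, whether other supports can be treated, and what happens away from the generating dictionary. We address these three questions for the same objective.

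\subsection{Our Contributions}
Theorem~\ref{thm:local} bounds the error in each mode of every local minimum near the generating dictionary. It lowers the sample complexity to $\max_k\mathcal{O}(\lambda^2p_k^2\eps_k^{-2})$, which saves a factor of at least $m_kp_k$ in mode $k$. It holds for support distributions that are invariant under permutations within each mode. Theorem~\ref{thm:lower} gives a matching lower bound for the objective, within the model of~\cite{ssb}.

Theorem~\ref{thm:global} is global. Under additional conditions, every KS dictionary whose cost is at most that of the generating one has mean squared error per atom of order $\sum_kp_k/N$, for fixed $K$, plus an explicit bias. When this quantity is small enough, all global minimizers obey the sharp bounds of Theorem~\ref{thm:local}. None of the results assumes independent signs. The coefficient tensors may, for example, have rank one.

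\subsection{Relationship to Prior Work}
The closest works are~\cite{ssb} and the analysis of vector data by Gribonval, Jenatton and Bach~\cite{gjb}, on which it builds. We take from them the moment assumptions and the form of the bias term. The authors of~\cite{gjb} obtained a sample complexity of order $mp^3$ and suggested that fast rates might give $mp^2$. For $K=1$, our bound is $\lambda^2p^2\eps^{-2}$. Ghassemi et al.~\cite{gssb} treated sums of Kronecker products and non-separable supports. For one product, their local guarantee needs order $p^2\eps^{-2}\sum_km_kp_k$ samples, where $p=\prod_kp_k$ and $\eps$ is the error of the whole dictionary. Minimax lower bounds appear in~\cite{sbs}.

On the global side, Schwab et al.~\cite{schwab} give a test of global optimality for separable DL, but do not compare the optimum with a generating dictionary. For noiseless vector data, Wang, Wu and Yu~\cite{wwy} study uniqueness of sharp local minima for complete dictionaries, while~\cite{hu,sun} prove global identifiability for different, volume-based objectives.

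Several of our tools are known. Lemma~\ref{lem:lasso} is the standard sign recovery argument~\cite{fuchs,gjb}. Lemma~\ref{lem:grad} uses a power series feature map, as in kernel methods~\cite{sss}. Lemma~\ref{lem:supp} combines the perceptron bound~\cite{novikoff} with sample compression~\cite{graepel}. Dual certificates were used for local analysis of DL in~\cite{geng}. The new steps are a dimension-free comparison of gradients, made one mode at a time, and a certificate that applies to an arbitrary competing KS dictionary.

\subsection{Notational Convention and Preliminaries}
We write $[K]=\{1,\dots,K\}$. A matrix $D$ has columns $d_j$, column submatrices $D_J$ and pseudoinverse $D^+$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_{1\to1}$ is the largest $\ell_1$ norm of a column. The cumulative coherence is $\mu_s(D)=\max_{|J|\le s}\max_{l\notin J}\|D_J^\top d_l\|_1$, with $\mu_0=0$.

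We identify a tuple $(D_1,\dots,D_K)$ with $D=\bigotimes_kD_k$, whose columns are indexed by $i=(i_1,\dots,i_K)$. The product without the $k$th factor is $D_{-k}$. For $V\in\mathbb{R}^{m_k\times p_k}$, the product with $D_k$ replaced by $V$ is $V^D$. The mode-$k$ unfolding of a vectorized tensor $x$ is $x_{(k)}$. Averages over the $N$ samples are written $\EN$. We use three standard facts.
\begin{itemize}
\item[(F1)] (Matrix Chernoff bound~\cite{tropp}.) Consider i.i.d.\ $d\times d$ matrices with $0\preceq Z\preceq bI$. If $\E Z\preceq aI$ then $\EN Z\preceq2aI$, and if $\E Z\succeq aI$ then $\EN Z\succeq aI/2$. Each conclusion fails with probability at most $de^{-Na/(8b)}$.
\item[(F2)] For i.i.d.\ Hilbert space vectors with $\|Z\|\le b$, we have $\E\|\EN Z-\E Z\|\le b/\sqrt N$. By bounded differences~\cite{mcdiarmid}, $\|\EN Z-\E Z\|\le b(1+\sqrt{2z})/\sqrt N$ with probability at least $1-e^{-z}$.
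\item[(F3)] (Chernoff bounds~\cite{hoeffding}.) A sum $X$ of numbers sampled without replacement from a list with values in $[0,h]$ satisfies $\mathbb{P}(X\ge z)\le(e\E X/z)^{z/h}$ for $z>\E X$. A binomial variable exceeds twice its mean plus $z$ with probability at most $e^{-z}$.
\end{itemize}

Section~\ref{sec:model} states the model. Sections~\ref{sec:local} and~\ref{sec:global} contain the local and global results, and Section~\ref{sec:conc} concludes. The lemmas and propositions are proved in the appendices.

\section{System Model}\label{sec:model}
Let $\mathcal{D}_k$ be the set of $m_k\times p_k$ matrices with unit columns, and put $m=\prod_km_k$ and $p=\prod_kp_k$. We observe $N$ independent copies of
\begin{equation}
y=Ax+w,\qquad A=\bigotimes_{k\in[K]}A_k,\qquad A_k\in\mathcal{D}_k .
\end{equation}

\emph{Support distribution:} The support $S\subseteq\prod_k[p_k]$ of $x$ has size $s$. Its law is unchanged by a permutation of any one of the sets $[p_k]$. Its projection $J_k$ on mode $k$ has size at most $s_k\le\min\{s,p_k\}$, and we set $J=\prod_kJ_k\supseteq S$. Under \emph{separable sparsity}, the model of~\cite{ssb}, $S=J$ and the $J_k$ are independent uniform sets of size $s_k$. Under \emph{random sparsity}, $S$ is a uniform set of size $s$.

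Let $n_{k,j}=|\{i\in S:i_k=j\}|$. By symmetry, for distinct $j,l\in[p_k]$,
\begin{equation}\label{eq:pairs}
\E n_{k,j}=\frac{s}{p_k},\qquad \E\{n_{k,j}\one_{l\in J_k}\}\le\frac{ss_k}{p_k^2},\qquad \mathbb{P}(j,l\in J_k)\le\frac{s_k^2}{p_k^2}.
\end{equation}

\emph{Coefficient distribution:} Let $\sigma=\sign(x)$. We scale the data so that a nonzero coefficient has mean absolute value one. For a constant $v_x$, we assume
\[
\E\{x_Sx_S^\top\mid S\}=v_xI,\qquad \E\{x_S\sigma_S^\top\mid S\}=\E\{\sigma_S\sigma_S^\top\mid S\}=I.
\]
Almost surely, $\|x\|\le\tau\sqrt s$ and $\min_{i\in S}|x_i|\ge x_{\min}>0$. Hence $x_{\min}\le1\le v_x\le\tau^2$.

\emph{Noise distribution:} Given $S$, the matrices $wx^\top$ and $w\sigma^\top$ have mean zero, and the mean of $ww^\top$ is a multiple of $I$.\footnote{Whiteness of the noise given $S$ is stated in~\cite{gjb} and is used in the proof of~\cite[Lemma 4]{ssb}.} Almost surely, $\|w\|\le M_w$.

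For $\lambda>0$, the objective on $\prod_k\mathcal{D}_k$ is
\begin{equation}
F(D)=\EN f_y(D),\qquad f_y(D)=\min_{x'}\Big\{\tfrac12\|y-Dx'\|^2+\lambda\|x'\|_1\Big\}.
\end{equation}
With our scaling, $\lambda$ is the parameter called $\bar\lambda$ in~\cite{ssb}. Signed permutations of the columns of any $D_k$ leave $F$ unchanged.

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive constants that depend only on $\tau$. Unless numbered, they may change from line to line. Given $\xi\ge1$, define
\begin{equation}\label{eq:gamma}
\beta_k=\frac{\chi_k}{p_k}\|A_k\|\,\|A_k^\top A_k-I\|_F,\qquad \gamma_k=\beta_k+p_k\sqrt{\frac{\xi+\log K}{N}} .
\end{equation}
Here $\chi_k=s_k$ in general. Under random sparsity one may instead take $\chi_k=s\prod_{l\ne k}(\|A_l\|^2/p_l)$.

\section{Local Identifiability Results}\label{sec:local}
Fix a sufficiently small constant $c_0=c_0(\tau)$. The local results assume that, for all $k$,
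\begin{equation}\label{eq:hyp}
\mu_{s_k}(A_k)\le\frac1{10},\quad \sum_{l\in[K]}\mu_{s_l-1}(A_l)\le\frac1{10},\quad s_k\le\frac{p_k}{4\|A_k\|^2},\quad \lambda\le c_0x_{\min},\quad M_w\le\frac{\lambda}{10}.
\end{equation}
They concern the neighborhood
\[
\cN=\Big\{D\in\prod_k\mathcal{D}_k:\ \max_k\|D_k-A_k\|_F\le\eps_0\Big\},\qquad \eps_0=\frac{c_0\lambda}{K^{3/2}\sqrt s}.
\]

\begin{theorem}\label{thm:local}
Assume \eqref{eq:hyp}, and let $N\ge N_0(\xi)=C\max_kp_k(\xi+\log(Km_kp_k))$. There is a constant $C_1=C_1(\tau)$ such that, with probability at least $1-e^{-\xi}$, every local minimum $\hD\in\cN$ of $F$ and every minimizer $\hD$ of $F$ over $\cN$ satisfy
\begin{equation}\label{eq:rate}
\|\hD_k-A_k\|_F\le C_1\lambda\gamma_k,\qquad k\in[K].
\end{equation}
Suppose in addition that $2C_1\lambda\beta_k<\eps_k\le\eps_0$ for all $k$ and that
\begin{equation}\label{eq:N}
N\ge4C_1^2(\xi+\log K)\max_k\frac{\lambda^2p_k^2}{\eps_k^2}.
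\end{equation}
Then, on the same event, $F$ has a local minimum with $\|\hD_k-A_k\|_F<\eps_k$ for all $k$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let each $A_k$ have orthonormal columns. Consider separable sparsity with $2\le s_k\le p_k/4$, $w=0$ and $x=\bigotimes_k\sigma_k$, where the $\sigma_k$ have independent uniform signs on $J_k$ and zeros elsewhere. Let $\lambda\le c_0$ and $N\ge N_0(3)$. For each $k$, with probability at least $3/4$, every local minimum $\hD\in\cN$ of $F$ satisfies
\[
\|\hD_k-A_k\|_F\ge c\lambda p_k/\sqrt N.
\]
\end{theorem}

\subsection{Discussion}
The model of Theorem~\ref{thm:lower} satisfies our assumptions with $\tau=x_{\min}=1$ and $\beta_k=0$. So the dependence of \eqref{eq:N} on $\lambda$, $p_k$ and $\eps_k$ cannot be improved, at any tensor order. The requirement $N\ge N_0$ is dominated by \eqref{eq:N} whenever $\log m_k\le p_k$, and in particular for complete and overcomplete factors.

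Up to constants depending on $\tau$, our hypotheses are no stronger than those of~\cite[Theorems 1 and 2]{ssb}. Under separable sparsity, both coherence quantities in \eqref{eq:hyp} are at most $\mu_s(A)$, which~\cite{ssb} bounds by a constant. That paper takes $\lambda$ at most of order $3^{-K/2}x_{\min}$. Its radii lie between the orders $3^{K/2}\lambda\beta_k$ and $\lambda/(K1.5^{K/2}\sqrt s)$, and its sample size includes a factor $2^K$. None of these exponential factors occurs here.

Table~\ref{tab} compares the rates.\footnote{The prefactor displayed in~\cite[Theorem 2]{ssb} is not invariant under rescaling of the data: a Lipschitz constant that is squared in the proof enters the last formula unsquared. With the square restored, the prefactor is at least a constant. We compare with the rate stated in the abstract of~\cite{ssb}.} Our rate for the whole dictionary follows from \eqref{eq:rate} and the inequality $\|\hD-A\|_F^2\le p\sum_k\|\hD_k-A_k\|_F^2/p_k$. It does not conflict with the minimax bound of~\cite{sbs}. That bound is proportional to the noise variance per entry, which is at most $\lambda^2/m$ both here and in~\cite{ssb}.

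\begin{table}[h]
\caption{Sample complexity for fixed $K$ and $\tau$, for errors above the bias.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
Target & Earlier bound & This paper\\\hline
Error $\eps_k$ in factor $k$ & $\max_km_kp_k^3/\eps_k^2$~\cite{ssb} & $\max_k\lambda^2p_k^2/\eps_k^2$\\\hline
Error $\eps$ in the KS dictionary & $p^2\sum_km_kp_k/\eps^2$~\cite{gssb} & $\lambda^2p\sum_kp_k/\eps^2$\\\hline
\end{tabular}
\end{table}

\subsection{Proof Outline}
A direct comparison of $F(D)$ with $F(A)$ lets a gain in one mode hide an error in another. We therefore compare $D$ with the tuple $D^{(k)}$ obtained by resetting $D_k$ to $A_k$.

Call $V$ \emph{tangent} if $\ip{v_j}{a_{k,j}}=0$ for all $j$, and let $\Pi_k$ be the orthogonal projection onto tangent matrices. With $\nabla_k$ the Euclidean gradient in the $k$th factor, define
\[
G_k(D)=\Pi_k\nabla_kF(D^{(k)}).
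\]
The error in mode $k$ turns out to be proportional to $\|G_k(D)\|_F$. We bound this norm uniformly over the other modes without paying for their dimensions. The following statements assume \eqref{eq:hyp} and are proved in Appendix~A.

\begin{lemma}\label{lem:lasso}
Almost surely, the following hold for all $D\in\cN$. Any Kronecker product of some of the matrices $D_{k,J_k}$ has singular values in $[0.9,1.1]$, and $\|D_J-A_J\|\le2K\eps_0$. The minimizer $\hx=\hx(D)$ in $f_y(D)$ is unique, has sign $\sigma$, and is given by
\begin{equation}\label{eq:closed}
\hx_S=H(D_S^\top y-\lambda\sigma_S),\qquad H=(D_S^\top D_S)^{-1}.
\end{equation}
It satisfies $|x_i|/2\le|\hx_i|\le2|x_i|$. The residual $\hr=\hr(D)=y-D\hx$ satisfies $D_S^\top\hr=\lambda\sigma_S$, and $|\ip{d_l}{\hr}|\le\lambda/2$ for $l\notin S$. If $g$ is $(A_S^\top A_S)^{-1}\sigma_S$ padded with zeros, then
\begin{equation}\label{eq:approx}
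\|\hx-x+\lambda g\|+\|\hr-\lambda Ag\|\le C\lambda,\qquad \|\hr\|\le C\lambda\sqrt s.
\end{equation}
Finally, $f_y$ is smooth near $D$, and $\ip{\nabla_kf_y(D)}{V}=-\ip{\hr}{V^D\hx}$.
\end{lemma}

Let $P_k$ be the orthogonal projection onto the range of $A_{k,J_k}$, and put $\omega_{k,j}(D)=\EN\sum_{i:i_k=j}|\hx_i(D)|$.

\begin{lemma}\label{lem:forms}
If $N\ge N_0(\xi)$, then with probability at least $1-e^{-\xi}/3$, for all $k$, $j$, $V$ and $D,D'\in\cN$,
\begin{gather}
\EN\|V^D\hx(D')\|^2\le\frac{Cs}{p_k}\|V\|_F^2,\qquad \EN\|(V^D)_S^\top\hr(D')\|^2\le\frac{C\lambda^2s}{p_k}\|V\|_F^2,\label{eq:up}\\
\EN\|((I-P_k)V)^D\hx(D')\|^2\ge\frac{cs}{p_k}\|V\|_F^2\quad\text{if $V$ is tangent},\label{eq:low}\\
\frac{s}{4p_k}\le\omega_{k,j}(D)\le\frac{4s}{p_k},\qquad \EN n_{k,j}\le\frac{2s}{p_k}.\label{eq:weights}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:grad}
For each fixed $D\in\cN$, $\|\E G_k(D)\|_F\le C\lambda s\beta_k/p_k$. With probability at least $1-e^{-\xi}/3$,
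\begin{equation}\label{eq:grad}
\sup_{D\in\cN}\|G_k(D)\|_F\le C\lambda s\gamma_k/p_k\quad\text{for all }k.
\end{equation}
Moreover, $\overline G_k=G_k-\E G_k$ satisfies, with $C$ independent of $c_0$,
\begin{equation}\label{eq:osc}
\E\sup_{D\in\cN}\|\overline G_k(D)-\overline G_k(A)\|_F\le Cc_0\lambda s/\sqrt N.
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:local}
On the event of Lemma~\ref{lem:forms}, every local minimum $D\in\cN$ of $F$ satisfies
\[
\frac{cp_k}{s}\|G_k(D)\|_F\le\|D_k-A_k\|_F\le\frac{Cp_k}{s}\|G_k(D)\|_F,\qquad k\in[K].
\]
The upper bound also holds for every minimizer of $F$ over $\cN$.
\end{proposition}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:local}]
Proposition~\ref{prop:local} and \eqref{eq:grad} give \eqref{eq:rate}. A minimizer over the compact set $\cN$ exists. Under the additional conditions, $C_1\lambda\gamma_k<\eps_k\le\eps_0$ for all $k$. The minimizer is then interior to $\cN$, so it is a local minimum.
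\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
At $A$ we have $\hx=(1-\lambda)x$ and $\hr=\lambda Ax$. Let $O_n$ be the off-diagonal part of $\sigma_k\sigma_k^\top$ for sample $n$. Then
\[
G_k(A)=-\lambda(1-\lambda)\frac{s}{s_kN}A_k\sum_nO_n.
\]
The $O_n$ are independent and centered, with $\|O_n\|_F^2=b=s_k(s_k-1)$. If two mode-$k$ supports share $z$ indices, the conditional second moment of $\ip{O_1}{O_2}$ is $2z(z-1)$. Thus $\E\ip{O_1}{O_2}^2=2b^2/(p_k(p_k-1))$.

It follows that $\|\sum_nO_n\|_F^2$ has mean $Nb$ and variance at most $4N^2b^2/(p_k(p_k-1))$. Since $p_k\ge8$, Chebyshev's inequality shows that it is at least $Nb/4$ with probability at least $0.87$. In that case $\|G_k(A)\|_F\ge\lambda s/(4\sqrt N)$.

As $\beta_k=0$, Lemma~\ref{lem:grad} gives $G_k=\overline G_k$. For small $c_0$, \eqref{eq:osc} and Markov's inequality give $\sup_D\|G_k(D)-G_k(A)\|_F\le\lambda s/(8\sqrt N)$ with probability at least $0.9$. The event of Lemma~\ref{lem:forms} has probability at least $0.98$. On the intersection of these three events, apply the lower bound of Proposition~\ref{prop:local}.
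\end{IEEEproof}

\section{Global Identifiability Results}\label{sec:global}
We now allow arbitrary competitors. Put
\[
\Gamma^2=\sum_k\frac{\gamma_k^2}{p_k},\qquad p_{\max}=\max_kp_k,\qquad \Lambda_k=\|A_k\|+\nu_k\log^2p_k.
\]
Here $\nu_k=\|A_k\|^2$ in general, and one may take $\nu_k=2$ if $\mu_1(A_k)\le c/(K\log p_k)^2$.

\begin{theorem}\label{thm:global}
Suppose that $\lambda\le c_0x_{\min}$, that $M_w\le c\lambda/K$, and that for all $k$,
\begin{equation}\label{eq:ghyp}
\mu_{s_k}(A_k)\le\frac cK,\qquad s_k\Lambda_k\le\frac{c\sqrt{p_k}}{K^{5/2}},\qquad N\ge CK^5s_kp_k\Lambda_k^2\big(\xi+\log(m_kN)\big).
\end{equation}
With probability at least $1-e^{-\xi}$, both of the following hold.
\begin{itemize}
\item[(i)] Every $D\in\prod_k\mathcal{D}_k$ with $F(D)\le F(A)$ satisfies, after a signed permutation of the columns of each factor,
\begin{equation}\label{eq:global}
\sum_k\frac{\|D_k-A_k\|_F^2}{p_k}\le CK\sum_k\Big(\frac{\beta_k^2}{p_k}+\frac{p_k(\xi+\log K)}{N}\Big).
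\end{equation}
\item[(ii)] If also $\Gamma\le c/(K^{3/2}\sqrt{s\,p_{\max}})$, then every global minimizer of $F$, after such permutations, lies in $\cN$ and satisfies \eqref{eq:rate}.
\end{itemize}
\end{theorem}

\subsection{Discussion}
Fix $K$ and $\tau$. Suppose that $\|A_k\|^2=\mathcal{O}(p_k/m_k)$ and $\mu_1(A_k)=\mathcal{O}(\sqrt{\log(p_k)/m_k})$, as is typical of random overcomplete factors. Let $p_k$ grow as any fixed power of $m_k$. Then \eqref{eq:ghyp} allows $s_k$ up to $\sqrt{m_k}$ divided by logarithmic factors.

Since $\|A_k^\top A_k-I\|_F^2\le p_k\|A_k\|^2$, the right side of \eqref{eq:global} is then $\mathcal{O}(\sum_k(s_k^2/m_k^2+\xi p_k/N))$. Part~(i) is therefore informative beyond the range $p_k\le m_k^2$ of~\cite{ssb}. When $p_k=\mathcal{O}(m_k)$, it applies from $\max_ks_kp_k$ samples, up to logarithms.

When the $p_k$ are comparable, the condition in part~(ii) has the same order as the condition $C_1\lambda\gamma_k<\eps_0$ under which Theorem~\ref{thm:local} produces a local minimum. Also, the sample size in \eqref{eq:ghyp} is at most $\max_kp_k^2$ up to a logarithm. In this regime, global identification costs at most a logarithmic factor more than the optimal local rate.

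\subsection{Proof Outline}
By weak duality,
\begin{equation}\label{eq:dual}
f_y(D)\ge\ip ry-\tfrac12\|r\|^2\quad\text{whenever }\|D^\top r\|_\infty\le\lambda,
\end{equation}
with equality for $D=A$ and $r=\hr(A)$. We modify $\hr(A)$ so that it becomes feasible for $D$. Wherever $D$ misses a generating atom, we increase the correlation with that atom, which raises the dual value. Feasibility is checked in each mode through $\ell_1$ norms. These multiply under Kronecker products and do not depend on the signs of the coefficients.

Set $\delta=c_1/K$, $\kappa=\delta/64$ and $\eta=c_2/K\le\kappa/24$. We first choose $c_1$ small, then $c_2$ small relative to $c_1$, and finally the constants in the theorem. In particular, $\mu_{s_k}(A_k)\le\eta$ and $M_w\le\eta\lambda$, condition \eqref{eq:hyp} holds, and $N\ge N_0(\xi)$.

Fix any $D$ and define
\[
\phi_{k,j}=\min\Big\{\delta,\ 1-\max_l|\ip{a_{k,j}}{d_{k,l}}|\Big\},\qquad Q_k=\frac1{p_k}\sum_j\phi_{k,j},\qquad Q=\sum_kQ_k.
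\]
Call $j$ \emph{matched} in mode $k$ if $\phi_{k,j}<\delta$, and let $\cU_k$ be the set of unmatched indices. Since $\mu_1(A_k)\le0.1$, a unit vector has absolute correlation above $0.9$ with at most one column of $A_k$. After a signed permutation of $D_k$, we may therefore assume that $\ip{a_{k,j}}{d_{k,j}}=1-\phi_{k,j}$ for matched $j$, and that $\ip{a_{k,j}}{d_{k,j}}\ge0$ for $j\in\cU_k$.

Define a tangent matrix $U_k$ by $u_{k,j}=d_{k,j}/(1-\phi_{k,j})-a_{k,j}$ for matched $j$, and $u_{k,j}=0$ otherwise. Let $\cE_k$ be the set of $j$ such that $|\ip{a_{k,j}}{d_{k,l}}|>0.9$ for some $l\in\cU_k$. Then
\begin{equation}\label{eq:count}
\|u_{k,j}\|^2\le3\phi_{k,j},\qquad |\cE_k|\le|\cU_k|\le\frac{p_kQ_k}{\delta},\qquad \frac{\|D_k-A_k\|_F^2}{p_k}\le\frac{2Q_k}{\delta}.
\end{equation}
Finally, put
\[
\rho^2=\sum_k\frac{\|U_k\|_F^2}{p_k}\le3Q,\qquad t=\min\Big\{1,\frac{\eta\lambda}{3\tau\rho\sqrt{s\,p_{\max}}}\Big\},
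\]
with $t=1$ if $\rho=0$.

\begin{proposition}\label{prop:global}
Under the hypotheses of Theorem~\ref{thm:global}, on the events of Lemma~\ref{lem:forms} and of Lemma~\ref{lem:supp} below, every $D$ satisfies
\[
F(D)-F(A)\ge\sum_k\ip{G_k(A)}{U_k}+\frac{\lambda sQ}{16}+cst\rho^2 .
\]
\end{proposition}

The proposition rests on two lemmas, which assume the same hypotheses. All three proofs are in Appendix~B. Say that $J_k$ is \emph{regular} for $u\in\mathbb{R}^{m_k}$ if
$\|A_{k,J_k}^\top u\|_1\le\|A_{k,J_k}^\top u\|_\infty+\eta$.

\begin{lemma}\label{lem:supp}
With probability at least $1-e^{-\xi}/3$, for all $k$, all tangent $V$ and all $u$ with $\|u\|\le1$,
\[
\EN\|A_{k,J_k}^\top V_{J_k}\|_F^2\le\frac{\eta^3\|V\|_F^2}{p_k},\qquad \EN\one\{J_k\text{ is not regular for }u\}\le\frac{\eta\|u\|^2}{p_k}.
\]
\end{lemma}

For each sample, let $\alpha_k=\|A_{k,J_k}^\top U_{k,J_k}\|_F$ and $\alpha=\sum_k\alpha_k$. The sample is \emph{good} if, for every $k$, $\alpha_k\le\eta$ and $J_k$ is regular for all $u_{k,l}$ and for all $d_{k,l}$ with $l\in\cU_k$. Otherwise it is \emph{bad}. Define
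\[
\theta_{k,j}=\frac{1-\kappa\one_{j\in\cE_k}}{1-\phi_{k,j}},\qquad \theta_i=\prod_k\theta_{k,i_k},\qquad \bar\phi_i=\sum_k\big(\phi_{k,i_k}+\kappa\one_{i_k\in\cE_k}\big).
\]

\begin{lemma}\label{lem:cert}
Write $\hx=\hx(A)$, $\hr=\hr(A)$, $P=\bigotimes_kP_k$ and $L=\sum_kU_k^A$. Set
\[
W=-\ip{\hr}{L\hx}+\frac t2\|(I-P)L\hx\|^2+\lambda\sum_{i\in S}(\theta_i-1)|\hx_i| .
\]
Then, with $C$ independent of $c_1$ and $c_2$,
\begin{equation}\label{eq:cert}
f_y(D)-f_y(A)\ge W-C\lambda\Big(s\alpha^2+c_1\sum_{i\in S}\bar\phi_i(1+|\hx_i|)+s\one_{\rm bad}\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:global}]
Work on the events of Lemmas~\ref{lem:forms}, \ref{lem:grad} and~\ref{lem:supp}. If $F(D)\le F(A)$, then Proposition~\ref{prop:global}, \eqref{eq:grad} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:key}
\lambda Q+t\rho^2\le C\lambda\Gamma\rho .
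\end{equation}
Since $\rho^2\le3Q$, this implies $Q\le C\Gamma^2$. Part~(i) follows from \eqref{eq:count}.

Under the condition of part~(ii), $Q<\delta/p_{\max}$, so every index is matched. Inequality \eqref{eq:key} also gives
\[
\min\Big\{\rho,\frac{\eta\lambda}{3\tau\sqrt{s\,p_{\max}}}\Big\}=t\rho\le C\lambda\Gamma.
\]
The second term of the minimum exceeds $C\lambda\Gamma$, so $\rho\le C\lambda\Gamma$. For a matched pair at angle $z$, we have $\|d_{k,j}-a_{k,j}\|=2\sin(z/2)\le\tan z=\|u_{k,j}\|$. Hence $\|D_k-A_k\|_F\le\sqrt{p_{\max}}\,\rho\le\eps_0$. A global minimizer is thus a local minimum in $\cN$, and Proposition~\ref{prop:local} with \eqref{eq:grad} gives \eqref{eq:rate}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
Above the bias level, the worst-case sample complexity of local identification by the $\ell_1$-regularized KS objective is of order $\max_k\lambda^2p_k^2\eps_k^{-2}$. With sparser supports and less coherent factors, the guarantee extends to all global minimizers. The lower bound concerns this objective, not arbitrary estimators. We have not shown global identifiability for the linear sparsity levels that \eqref{eq:hyp} permits, and we do not give an efficient algorithm for finding a global minimizer.

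\section*{Appendix A}
In this appendix, the constants $c$ and $C$ do not depend on $c_0$ once $c_0$ is small. Note that $K\eps_0\sqrt s\le c_0\lambda$ and $\lambda\le c_0$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:lasso}]
We have $\|A_J^\top a_l\|_1=\prod_k\|A_{k,J_k}^\top a_{k,l_k}\|_1$. The $k$th factor is at most $1+\mu_{s_k-1}(A_k)$ if $l_k\in J_k$, and at most $0.1$ otherwise. So for every $l$,
\[
\sum_{i\in J\setminus\{l\}}|\ip{a_i}{a_l}|\le\max\{e^{0.1}-1,\ 0.1e^{0.1}\}\le1/9 .
\]
By Gershgorin's theorem, the spectrum of $A_J^\top A_J$ lies in $[8/9,10/9]$. Expanding the product gives $\|D_J-A_J\|\le\|A_J\|((1+\eps_0)^K-1)\le2K\eps_0$. Both arguments apply to any subset of the modes, which proves the first claim. Since also $\|d_l-a_l\|\le K\eps_0$,
\[
\sum_{i\in S\setminus\{l\}}|\ip{d_i}{d_l}|\le1/9+4K\eps_0\sqrt s\le1/8,\qquad\text{and so}\qquad\|H\|_{1\to1}\le8/7.
\]

Put $w'=y-Dx$, so that $\|w'\|\le M_w+2K\eps_0\tau\sqrt s\le\lambda/8$. The vector defined by \eqref{eq:closed} and its residual satisfy
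\[
\hx_S-x_S=H(D_S^\top w'-\lambda\sigma_S),\qquad \hr=(I-D_SD_S^+)w'+\lambda D_SH\sigma_S.
\]
Thus $\|\hx-x\|_\infty\le9\lambda/7\le x_{\min}/2$ and $D_S^\top\hr=\lambda\sigma_S$. For $l\notin S$, $|\ip{d_l}{\hr}|\le\lambda/8+\lambda/7<\lambda/2$.

These are the strict optimality conditions of the Lasso, so $\hx$ is its unique solution. They persist under small perturbations of $D$, which gives smoothness and the gradient formula. Finally, \eqref{eq:approx} follows from the last display, the bound $\|H-(A_S^\top A_S)^{-1}\|\le CK\eps_0$, and $\|\sigma\|=\sqrt s$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:forms}]
Consider four quadratic forms in $V$, none of which depends on $D$:
\[
q_1=\|Vx_{(k)}\|_F^2,\quad q_2=\|Vg_{(k)}\|_F^2,\quad q_3=\|V_{J_k}\|_F^2,\quad q_4=\|V_{J_k}^\top A_kg_{(k)}\|_F^2 .
\]
Each is at most $Cs\|V\|_F^2$. Sign whiteness gives $\E\{g_Sg_S^\top\mid S\}\preceq CI$. Hence the conditional means of $q_1,q_2,q_3$ are at most $C\sum_jn_{k,j}\|v_j\|^2$, and that of $q_4$ is at most $C\sum_ln_{k,l}\sum_{j\in J_k}\ip{v_j}{a_{k,l}}^2$. By \eqref{eq:pairs} and \eqref{eq:hyp}, all four means are at most
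\[
C\Big(\frac s{p_k}+\frac{ss_k\|A_k\|^2}{p_k^2}\Big)\|V\|_F^2\le\frac{Cs}{p_k}\|V\|_F^2.
\]

On tangent matrices, consider also $q_5=\|(I-P_k)Vx_{(k)}\|_F^2\le q_1$. Since $\|P_kv_j\|^2\le\frac98\sum_{l\in J_k\setminus\{j\}}\ip{a_{k,l}}{v_j}^2$,
\[
\E q_5=v_x\sum_j\E\{n_{k,j}\|(I-P_k)v_j\|^2\}\ge\frac s{p_k}\Big(1-\frac{9s_k\|A_k\|^2}{8p_k}\Big)\|V\|_F^2\ge\frac{s}{2p_k}\|V\|_F^2 .
\]

Apply (F1) to these forms, in dimension at most $m_kp_k$. Apply it also to the scalars $n_{k,j}$ and $\sum_{i:i_k=j}|x_i|$, which have mean $s/p_k$ and are at most $\tau s$. With the stated probability, all these bounds on means hold for $\EN$ up to a factor of two. Together with $|x_i|/2\le|\hx_i|\le2|x_i|$, this proves \eqref{eq:weights}. Lemma~\ref{lem:lasso} gives
\begin{gather*}
\|V^D\hx(D')\|^2\le C(q_1+q_2+q_3),\qquad \|(V^D)_S^\top\hr(D')\|^2\le C\lambda^2(q_3+q_4),\\
\|((I-P_k)V)^D\hx(D')\|^2\ge cq_5-C\lambda^2(q_2+q_3).
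\end{gather*}
Averaging and using $\lambda\le c_0$ proves \eqref{eq:up} and \eqref{eq:low}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:grad}]
We may assume $D_k=A_k$. We write mode $k$ first in Kronecker products.

\emph{Step 1: an interaction bound.} Let $O$ be a $p_k\times p_k$ matrix with zero diagonal. Let $M\in\{A_{-k},D_{-k}\}$, and let $M'$ have columns of norm at most one. We claim that
\begin{equation}\label{eq:inter}
\E\|(O\otimes M^\top M')_{SS}\|_F^2\le\frac{Cs\chi_k}{p_k^2}\|O\|_F^2,
\end{equation}
where $SS$ denotes the principal submatrix. Enlarge the row set to $J$ and use Lemma~\ref{lem:lasso}. This bounds the squared norm by $C\sum_jn_{k,j}\sum_{l\in J_k}O_{lj}^2$, and \eqref{eq:pairs} gives the claim with $\chi_k=s_k$. Under random sparsity, the mean is at most $(s/p)^2\|O\|_F^2\|M\|^2p/p_k$. As $\|M\|\le2\prod_{l\ne k}\|A_l\|$, this gives the second value of $\chi_k$.

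\emph{Step 2: the mean.} Put $T=HD_S^\top A_S=I+HD_S^\top(A_S-D_S)$. By \eqref{eq:closed},
\[
\hx_S=Tx_S+D_S^+w-\lambda H\sigma_S,\qquad \hr=(A_S-D_ST)x_S+(I-D_SD_S^+)w+\lambda D_SH\sigma_S .
\]
The moment assumptions and the identity $(I-D_SD_S^+)(D_S^+)^\top=0$ give $\E\{\hr\hx_S^\top\mid S\}=A_SM_1+D_SM_2$, where
\[
M_1=v_xT^\top-\lambda H,\qquad M_2=-TM_1+\lambda H(T^\top-\lambda H).
\]

For an $S\times S$ matrix $M$, let $[M]$ be the Frobenius norm of its entries $(i,j)$ with $i_k\ne j_k$. If $Z=\Diag((z_{i_k})_{i\in S})$ for independent uniform signs $z_1,\dots,z_{p_k}$, then $[M]^2=\frac12\E_Z\|M-ZMZ\|_F^2$. Conjugation by $Z$ preserves products and norms, so
\[
[MM']\le[M]\|M'\|+\|M\|[M'],\qquad[M^{-1}]\le\|M^{-1}\|^2[M].
\]
Since $H$ and $T$ have bounded norms and $\|A_S-D_S\|\le\lambda$, these rules give
\[
[M_1]+[M_2]\le C([T]+\lambda[H])\le C\big(\lambda[D_S^\top D_S]+[D_S^\top(A_S-D_S)]\big).
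\]
The columns of $A_{-k}-D_{-k}$ have norm at most $\lambda$. Apply \eqref{eq:inter} with $O=A_k^\top A_k-I$. It shows that the right side has mean square at most $C\lambda^2s\chi_k\|A_k^\top A_k-I\|_F^2/p_k^2$.

Now let $V$ be tangent, so that $A_k^\top V$ has zero diagonal. The matrices $A_S^\top(V^D)_S$ and $D_S^\top(V^D)_S$ vanish at all entries with $i_k=j_k$. By \eqref{eq:inter}, their mean squared Frobenius norms are at most $Cs\chi_k\|A_k\|^2\|V\|_F^2/p_k^2$. The Cauchy--Schwarz inequality yields
\[
|\ip{\E G_k(D)}V|\le\E\big\{\|A_S^\top(V^D)_S\|_F[M_1]+\|D_S^\top(V^D)_S\|_F[M_2]\big\}\le\frac{C\lambda s\beta_k}{p_k}\|V\|_F.
\]

\emph{Step 3: a feature map.} Let $\Delta_l=D_l-A_l$ and $\vartheta=2\sqrt K\eps_0$. Let $\psi=\psi(D)$ list the entries of $\Delta_l/\vartheta$ and $\Delta_l^\top\Delta_l/\vartheta^2$ for all $l\ne k$. Then $\|\psi\|^2\le1/2$. For a finite word $\mathsf w$ in the coordinates of $\psi$, let $\psi_{\mathsf w}$ be the corresponding product. Summing over all words, including the empty one, gives $\sum_{\mathsf w}\psi_{\mathsf w}^2\le2$.

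For a formal matrix series $\Phi=\sum_{\mathsf w}\psi_{\mathsf w}\Phi_{\mathsf w}$, define
\[
\|\Phi\|_*=\sum_{d\ge0}\Big\|\sum_{|\mathsf w|=d}\Phi_{\mathsf w}^\top\Phi_{\mathsf w}\Big\|^{1/2}.
\]
This norm dominates the spectral norm of the evaluated series and is unchanged by tensoring with an identity. Multiply series by concatenating words. For fixed lengths concatenation is injective, and
\[
\sum_{\mathsf w,\mathsf w'}\Psi_{\mathsf w'}^\top\Phi_{\mathsf w}^\top\Phi_{\mathsf w}\Psi_{\mathsf w'}\preceq\Big\|\sum_{\mathsf w}\Phi_{\mathsf w}^\top\Phi_{\mathsf w}\Big\|\sum_{\mathsf w'}\Psi_{\mathsf w'}^\top\Psi_{\mathsf w'}.
\]
So $\|\cdot\|_*$ is submultiplicative for ordinary and Kronecker products.

The matrices $\Delta_{l,J_l}^\top$, $A_{l,J_l}^\top\Delta_{l,J_l}$ and $\Delta_{l,J_l}^\top\Delta_{l,J_l}$ are linear in $\psi$. Their sums $\sum\Phi_{\mathsf w}^\top\Phi_{\mathsf w}$ equal $\vartheta^2|J_l|I$, $\vartheta^2|J_l|I$ and $\vartheta^4|J_l|I$, respectively. Hence the nonconstant parts of $D_{l,J_l}^\top$ and $D_{l,J_l}^\top D_{l,J_l}$ have norm at most $C\vartheta\sqrt s\le Cc_0\lambda/K$.

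Put $B=\bigotimes_{l\ne k}D_{l,J_l}$. By submultiplicativity and Lemma~\ref{lem:lasso}, each of $B^\top$, $B^\top B$, $D_S^\top$ and $D_S^\top D_S$ has a constant term of norm at most $C$ and a nonconstant part of norm at most $Cc_0\lambda$. A Neumann series gives the same for $H$. Therefore $\hx$, given by \eqref{eq:closed}, and
\[
z=(I\otimes B^\top)\hr=(I\otimes B^\top)y-(A_{k,J_k}\otimes B^\top B)\hx_J
\]
have nonconstant parts of norm at most $Cc_0\lambda\sqrt s$. By Lemma~\ref{lem:lasso} at $A$, their constant terms have norms at most $C\sqrt s$ and $C\lambda\sqrt s$, respectively.

The gradient $\nabla_kf_y$ is $-z_{(k)}(\hx_J)_{(k)}^\top$, padded with zero columns. This bilinear map has norm at most one from Euclidean norms to the Frobenius norm. It follows that $\Pi_k\nabla_kf_y(D)=\sum_{\mathsf w}\psi_{\mathsf w}(D)\Xi_{\mathsf w}$, where the $\Xi_{\mathsf w}$ depend only on the sample and satisfy
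\[
\sum_{\mathsf w}\|\Xi_{\mathsf w}\|_F^2\le(C\lambda s)^2,\qquad\sum_{|\mathsf w|\ge1}\|\Xi_{\mathsf w}\|_F^2\le(Cc_0\lambda s)^2 .
\]
By the Cauchy--Schwarz inequality, $\sup_D\|\overline G_k(D)\|_F\le\sqrt2\,\|\EN\Xi-\E\Xi\|_{\ell_2}$. Fact (F2), a union bound over $k$, and Step~2 give \eqref{eq:grad}. The same argument without the empty word gives \eqref{eq:osc}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:local}]
Write $D'=D^{(k)}$, $\Delta_k=D_k-A_k$ and $\Delta=D-D'=\Delta_k^D$. Primes denote quantities at $D'$. The differences $h=\hx-\hx'$ and $z=\hr-\hr'$ satisfy
\begin{equation}\label{eq:diff}
z=-D'h-\Delta\hx,\qquad D_S'^\top z=-\Delta_S^\top\hr .
\end{equation}
Solving for $h$ gives $\|h\|+\|z\|\le C(\|\Delta\hx\|+\|\Delta_S^\top\hr\|)$. By \eqref{eq:up}, $\EN(\|h\|^2+\|z\|^2)\le C(s/p_k)\|\Delta_k\|_F^2$. For every $V$,
\[
\ip{\nabla_kf_y(D)-\nabla_kf_y(D')}{V}=-\ip z{V^D\hx}-\ip{(V^D)_S^\top\hr'}{h_S}.
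\]
Using \eqref{eq:up} again, we obtain
\begin{equation}\label{eq:lip}
\|\nabla_kF(D)-\nabla_kF(D')\|_F\le C(s/p_k)\|\Delta_k\|_F.
\end{equation}

For $V=\Delta_k$, \eqref{eq:diff} turns the right side of the identity into $\|z\|^2-\ip{\Delta_S^\top(\hr+\hr')}{h_S}$. Applying $I-P_k$ in mode $k$ annihilates $D'h$ and the active columns of $A_k$. Hence $\|z\|\ge\|((I-P_k)\Pi_k\Delta_k)^D\hx\|$. Since $\|\Pi_k\Delta_k\|_F\ge\|\Delta_k\|_F/2$, \eqref{eq:up} and \eqref{eq:low} give
\begin{equation}\label{eq:mono}
\ip{\nabla_kF(D)-\nabla_kF(D')}{\Delta_k}\ge(c-C\lambda)(s/p_k)\|\Delta_k\|_F^2 .
\end{equation}

By Lemma~\ref{lem:lasso}, column $j$ of $\nabla_kF(D)$ has inner product $-\lambda\omega_{k,j}(D)$ with $d_{k,j}$. The corresponding identity holds at $D'$. Also, $\ip{\Delta_{k,j}}{d_{k,j}}=-\ip{\Delta_{k,j}}{a_{k,j}}=\|\Delta_{k,j}\|^2/2$. In particular,
\[
\ip{\nabla_kF(D')}{\Delta_k}\ge\ip{G_k(D)}{\Delta_k}.
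\]
Consider the curve obtained by normalizing the columns of $D_k-u\Delta_k$ for small $u\ge0$. It stays in $\cN$. For either type of minimizer, the derivative of $F$ along it at $u=0$ is nonnegative:
\[
0\le-\ip{\nabla_kF(D)}{\Delta_k}-\frac\lambda2\sum_j\omega_{k,j}(D)\|\Delta_{k,j}\|^2.
\]
So the left side of \eqref{eq:mono} is at most $\|G_k(D)\|_F\|\Delta_k\|_F$. As $\lambda\le c_0$, the upper bound follows.

At a local minimum, stationarity gives $\nabla_kF(D)=-\lambda D_k\Diag((\omega_{k,j}(D))_j)$. Since $\Pi_kD_k=\Pi_k\Delta_k$, \eqref{eq:weights} gives $\|\Pi_k\nabla_kF(D)\|_F\le4\lambda(s/p_k)\|\Delta_k\|_F$. Together with \eqref{eq:lip}, this proves the lower bound.
\end{IEEEproof}

\section*{Appendix B}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:supp}]
Fix $k$. Within this proof, write $A,p,s,J,\nu,\Lambda$ for the quantities of mode $k$, and $J^n$ for the support of sample $n$ in that mode. Put $\ell=\xi+\log(6K)$.

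\emph{Pairs.} By \eqref{eq:pairs}, (F3) and a union bound, except with probability $e^{-\ell}$,
\[
\pi=\max_{j\ne l}\EN\one_{j,l\in J}\le\frac{2s^2}{p^2}+\frac{\ell+2\log p}{N}\le\frac{c'\eta^5}{p\Lambda^2}.
\]
The constants in \eqref{eq:ghyp} make $c'$ as small as we wish. For tangent $V$, the matrix $A^\top V$ has zero diagonal. Thus $\EN\|A_J^\top V_J\|_F^2\le\pi\|A\|^2\|V\|_F^2$, which proves the first claim.

\emph{Large correlations.} Let $h=\eta/(8\log_2p)$, and call $j$ \emph{heavy} if $|\ip{a_j}u|>h$. The number $n_h$ of heavy indices is at most $\nu\|u\|^2/h^2$. For $\nu=\|A\|^2$ this is immediate. For $\nu=2$ we have $\mu_1(A)\le h^2/2$, and Gershgorin's theorem gives
\[
n_hh^2\le(1+n_h\mu_1(A))\|u\|^2\le\|u\|^2+n_hh^2/2.
\]
The fraction of samples containing two heavy indices is therefore at most $\pi\nu^2\|u\|^4/h^4\le\eta\|u\|^2/(2p)$.

\emph{Small correlations.} Let $v_j=|\ip{a_j}u|$ if $j$ is not heavy, and $v_j=0$ otherwise. Every remaining irregular sample belongs to $\mathcal M=\{n:\ip v{\one_{J^n}}>\eta\}$. We may assume that $\mathcal M$ is nonempty. Then $\eta<\|A_{J^n}^\top u\|_1\le\sqrt{2s}\,\|u\|$ for some $n$, so $\|u\|^2\ge\eta^2/(2s)$.

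Since $\|v\|_1\le\sqrt p\,\|A\|$, condition \eqref{eq:ghyp} places $v$ in the convex set
\[
\Omega=\{v'\in[0,h]^p:\ (s/p)\|v'\|_1\le\eta/16\}.
\]
Given its size, $J$ is uniform. So for fixed $v'\in\Omega$, (F3) gives $\mathbb{P}(\ip{v'}{\one_J}>\eta/2)\le(e/8)^{\eta/(2h)}\le p^{-4}$.

Start from $v'=0$. While some $n\in\mathcal M$ has $\ip{v'}{\one_{J^n}}\le\eta/2$, replace $v'$ by the projection of $v'+\frac{\eta}{2s}\one_{J^n}$ onto $\Omega$. Each step lowers $\|v'-v\|^2$ by at least $\eta^2/(4s)$. The process therefore stops after $T$ steps, where
\[
1\le T\le4s\|A\|^2\|u\|^2/\eta^2.
\]
Its output satisfies $\ip{v'}{\one_{J^n}}>\eta/2$ for all $n\in\mathcal M$, and it is determined by the sequence of supports used.

For a fixed sequence of $T$ sample indices, the output is independent of the other samples. By (F3), at most $2Np^{-4}+T(\ell+\log(2N))$ of those samples satisfy $\ip{v'}{\one_{J^n}}>\eta/2$, except with probability $(2Ne^{\ell})^{-T}$. Take a union bound over the $N^T$ sequences and over $T\ge1$. Except with probability $e^{-\ell}$, simultaneously for all such $u$,
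\[
\frac{|\mathcal M|}N\le\frac2{p^4}+\frac{4s\|A\|^2\|u\|^2(1+\ell+\log(2N))}{\eta^2N}\le\frac{\eta\|u\|^2}{2p}.
\]
For the first term we used $\|u\|^2\ge\eta^2/(2s)$ and $p^2\eta^3\ge16$, which follows from \eqref{eq:ghyp}. For the second we used the lower bound on $N$. The total failure probability over all modes is at most $2Ke^{-\ell}=e^{-\xi}/3$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cert}]
\emph{Step 1: preliminaries.} Put $\tD_k=A_k+U_k$, $\tD=\bigotimes_k\tD_k$ and $R=\tD-A-L$. Because $u_{k,j}\perp a_{k,j}$, the terms in the expansion of a column $\tilde d_i$ are mutually orthogonal. Thus
\[
\|\tilde d_i-a_i\|^2=\prod_k(1+\|u_{k,i_k}\|^2)-1=\|L_i\|^2+\|R_i\|^2,\qquad\|L_i\|^2=\sum_k\|u_{k,i_k}\|^2,
\]
where $L_i$ and $R_i$ denote columns. As $\bar\phi_i\le2c_1$, \eqref{eq:count} and the definition of $\theta_i$ give
\begin{equation}\label{eq:cols}
\|\tilde d_i-a_i\|^2+\|L_i\|^2+\|R_i\|+|\theta_i-1|\le C\bar\phi_i\le1/4 .
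\end{equation}

The vectors $(I-P)U_k^A\hx=((I-P_k)U_k)^A\hx$ are orthogonal for different $k$. Hence
\begin{equation}\label{eq:orth}
\|(I-P)L\hx\|^2=\sum_k\|((I-P_k)U_k)^A\hx\|^2\le9\tau^2s\,p_{\max}\rho^2.
\end{equation}
So $b=-t(I-P)L\hx$ has norm at most $\eta\lambda$. Write
\[
r_1=\hr+b=\lambda(A_J^+)^\top v+\lambda n,\qquad v=A_J^\top\hr/\lambda,\qquad n=((I-P)w+b)/\lambda.
\]
Then $A_J^\top n=0$ and $\|n\|\le2\eta$. By Lemma~\ref{lem:lasso}, $v_S=\sigma_S$, $|v_i|\le1/2$ on $J\setminus S$, and $\|v\|\le C\sqrt s$.

Let $E_k=A_{k,J_k}^+U_{k,J_k}$, so that $\|E_k\|\le2\alpha_k$. Put $T=A_J^+\tD_J=\bigotimes_k(I+E_k)$. The part of $T$ that is linear in the $E_k$ is $A_J^+L_J$, and its norm is at most $2\alpha$.

\emph{Step 2: bad samples.} Always $f_y(D)-f_y(A)\ge-f_y(A)\ge-C\lambda s$. By \eqref{eq:cols}, $\|L\hx\|\le\|\hx\|_1\le Cs$. Therefore
\[
W\le2\lambda\alpha\|v\|\|\hx\|+(M_w+\|b\|)\|L\hx\|+\lambda\|\hx\|_1\le C\lambda s(1+\alpha^2).
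\]
This proves \eqref{eq:cert} for a bad sample. From now on the sample is good.

\emph{Step 3: one mode.} For $j\in J_k$, regularity gives $\|A_{k,J_k}^\top u_{k,j}\|_1\le\alpha_k+\eta\le2\eta$. Thus
\[
\|A_{k,J_k}^\top\tD_{k,J_k}-I\|_{1\to1}\le3\eta,\qquad\|E_k\|_{1\to1}\le3\eta .
\]
For $l\in[p_k]$, define
\[
z_{k,l}=(A_{k,J_k}^\top\tD_{k,J_k})^{-1}A_{k,J_k}^\top d_{k,l},\qquad\Theta_k=\Diag((\theta_{k,j})_{j\in J_k}).
\]
If $l$ is matched and $l\in J_k$, then $z_{k,l}$ is $1-\phi_{k,l}$ times the $l$th coordinate vector. In that case $d_{k,l}=\tD_{k,J_k}z_{k,l}$ and $\|\Theta_kz_{k,l}\|_1\le1$. For every other $l$, we claim that
\begin{equation}\label{eq:slack}
\|\Theta_kz_{k,l}\|_1\le1-\kappa/2.
\end{equation}

To see this, put $z'=A_{k,J_k}^\top d_{k,l}$. If $l$ is matched and $l\notin J_k$, regularity for $u_{k,l}$ gives $\|z'\|_1\le2\eta+\sqrt{3\delta}\le1/2$. If $l\in\cU_k$, let $z'_j$ be an entry of largest modulus. The other entries have total modulus at most $\eta$. Moreover, $\theta_{k,j}|z'_j|\le1-\kappa$. For $j\in\cE_k$ this follows from $|z'_j|\le1-\phi_{k,j}$, and for $j\notin\cE_k$ from $|z'_j|\le0.9$.

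In both cases, $\|\Theta_kz'\|_1\le1-\kappa+2\eta$ and $\|z_{k,l}-z'\|_1\le4\eta\|z'\|_1\le5\eta$. Since $\theta_{k,j}\le2$ and $12\eta\le\kappa/2$, \eqref{eq:slack} follows.

\emph{Step 4: the certificate.} Since $\alpha\le K\eta=c_2$, the matrix $T$ is invertible, and
\begin{equation}\label{eq:T}
\|T-I\|_{1\to1}\le Cc_2,\qquad\|T^{\pm1}-I\|\le C\alpha,\qquad\|A_J^+R_J\|\le C\alpha^2 .
\end{equation}
Let
\[
q=(\tD_J-A_J)^\top r_1/\lambda=(T-I)^\top v+(\tD_J-A_J)^\top n.
\]
By \eqref{eq:cols} and \eqref{eq:T}, $\|q\|_\infty\le1/4$. Define $\zeta\in\mathbb{R}^J$ by $\zeta_i=(\theta_i-1)\sigma_i-q_i$ on $S$ and $\zeta_i=0$ elsewhere. Our certificate is
\[
r_2=r_1+\lambda(A_J^+)^\top T^{-\top}\zeta .
\]
It satisfies $\tD_J^\top r_2=\lambda(v+q+\zeta)$. Entry $i$ of this vector equals $\lambda\theta_i\sigma_i$ on $S$, and has modulus at most $3\lambda/4\le\lambda\theta_i$ on $J\setminus S$.

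Take any atom $d_l=\bigotimes_kd_{k,l_k}$ and put $z=\bigotimes_kz_{k,l_k}$. Then $A_J^\top(d_l-\tD_Jz)=0$, and so
\[
|\ip{d_l}{r_2}|\le|\ip z{\tD_J^\top r_2}|+\lambda|\ip{d_l-\tD_Jz}n|\le\lambda\prod_k\|\Theta_kz_{k,l_k}\|_1+2\eta\lambda\|d_l-\tD_Jz\|.
\]
If every $l_k$ is matched and lies in $J_k$, the product is at most one and the last term vanishes. Otherwise, the product is at most $1-\kappa/2$ by \eqref{eq:slack}. In that case \eqref{eq:cols} gives $\|\tilde d_i\|\le2\theta_i$, so $\|\tD_Jz\|\le2$, and the last term is at most $6\eta\lambda\le\kappa\lambda/2$. Hence $\|D^\top r_2\|_\infty\le\lambda$.

\emph{Step 5: its value.} Insert $r_2$ in \eqref{eq:dual}, using $y=A\hx+\hr$ and $A_J^\top b=0$. With \eqref{eq:T}, this gives
\begin{align*}
f_y(D)-f_y(A)&\ge\lambda\ip\zeta{T^{-1}\hx_J}-\tfrac12\|b\|^2-C\lambda^2\|\zeta\|^2\\
&\ge\lambda\ip\zeta{\hx_J}-\tfrac12\|b\|^2-C\lambda(s\alpha^2+\|\zeta\|^2).
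\end{align*}
By the definitions of $\zeta$ and $q$,
\[
\lambda\ip\zeta{\hx_J}=\lambda\sum_{i\in S}(\theta_i-1)|\hx_i|-\ip{\hr}{L\hx}-\ip b{L\hx}-\ip{r_1}{R\hx}.
\]
Since $t\le1$, we have $-\ip b{L\hx}-\frac12\|b\|^2\ge\frac t2\|(I-P)L\hx\|^2$. Finally, \eqref{eq:cols} and \eqref{eq:T} give
\[
|\ip{r_1}{R\hx}|\le C\lambda\Big(s\alpha^2+\eta\sum_{i\in S}\bar\phi_i|\hx_i|\Big),\qquad
\|\zeta\|^2\le C\Big(s\alpha^2+\sum_{i\in S}(\bar\phi_i^2+\eta^2\bar\phi_i)\Big).
\]
As $\bar\phi_i\le2c_1$ and $\eta\le c_1$, these bounds prove \eqref{eq:cert}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:global}]
Average \eqref{eq:cert} over the samples. The first term of $W$ gives $\sum_k\ip{G_k(A)}{U_k}$, because each $U_k$ is tangent. The second gives at least $cst\rho^2$, by \eqref{eq:orth} and \eqref{eq:low}. For the third, note that
\[
\theta_i-1\ge\log\theta_i\ge\sum_k\big(\phi_{k,i_k}-2\kappa\one_{i_k\in\cE_k}\big).
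\]
By \eqref{eq:weights}, \eqref{eq:count} and $\kappa=\delta/64$,
\[
\EN\sum_{i\in S}(\theta_i-1)|\hx_i|\ge s\sum_k\Big(\frac{Q_k}4-\frac{8\kappa|\cE_k|}{p_k}\Big)\ge\frac{sQ}8.
\]

It remains to bound the error terms. The same two displays give $\EN\sum_{i\in S}\bar\phi_i(1+|\hx_i|)\le CsQ$. Lemma~\ref{lem:supp} gives $\EN\alpha_k^2\le3\eta^3Q_k$, so $\EN\alpha^2\le3K\eta^3Q$. Apply Markov's inequality to each $\alpha_k^2$, and the second claim of Lemma~\ref{lem:supp} to each column. This yields
\[
\EN\one_{\rm bad}\le\sum_k\Big(3\eta Q_k+\frac{\eta(\|U_k\|_F^2+|\cU_k|)}{p_k}\Big)\le\frac{7\eta}{\delta}Q .
\]
The total error is at most $C\lambda sQ(c_2^3+c_1+c_2/c_1)$, with $C$ independent of $c_1$ and $c_2$. Our choice of these constants makes it at most $\lambda sQ/16$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{ssb} Z.~Shakeri, A.~D. Sarwate, and W.~U. Bajwa, ``Identifiability of Kronecker-structured dictionaries for tensor data,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~12, 2018, arXiv:1712.03471.
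\bibitem{gjb} R.~Gribonval, R.~Jenatton, and F.~Bach, ``Sparse and spurious: Dictionary learning with noise and outliers,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015, arXiv:1407.5155.
\bibitem{gssb} M.~Ghassemi, Z.~Shakeri, A.~D. Sarwate, and W.~U. Bajwa, ``Learning mixtures of separable dictionaries for tensor data: Analysis and algorithms,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020, arXiv:1903.09284.
\bibitem{sbs} Z.~Shakeri, W.~U. Bajwa, and A.~D. Sarwate, ``Minimax lower bounds on dictionary learning for tensor data,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018, arXiv:1608.02792.
\bibitem{schwab} E.~Schwab, B.~D. Haeffele, R.~Vidal, and N.~Charon, ``Global optimality in separable dictionary learning with applications to the analysis of diffusion MRI,'' \emph{SIAM J. Imaging Sci.}, vol.~12, 2019, arXiv:1807.05595.
\bibitem{wwy} Y.~Wang, S.~Wu, and B.~Yu, ``Unique sharp local minimum in $\ell_1$-minimization complete dictionary learning,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.
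\bibitem{hu} J.~Hu and K.~Huang, ``Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{sun} Y.~Sun and K.~Huang, ``Global identifiability of overcomplete dictionary learning via L1 and volume minimization,'' in \emph{Proc. ICLR}, 2025.
\bibitem{fuchs} J.-J. Fuchs, ``Recovery of exact sparse representations in the presence of bounded noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{sss} S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan, ``Learning kernel-based halfspaces with the 0-1 loss,'' \emph{SIAM J. Comput.}, vol.~40, 2011.
\bibitem{novikoff} A.~B.~J. Novikoff, ``On convergence proofs on perceptrons,'' in \emph{Proc. Symp. Mathematical Theory of Automata}, 1962.
\bibitem{graepel} T.~Graepel, R.~Herbrich, and J.~Shawe-Taylor, ``PAC-Bayesian compression bounds on the prediction error of learning algorithms for classification,'' \emph{Mach. Learn.}, vol.~59, 2005.
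\bibitem{geng} Q.~Geng, H.~Wang, and J.~Wright, ``On the local correctness of $\ell^1$-minimization for dictionary learning,'' arXiv:1101.5672, 2011.
\bibitem{tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\bibitem{mcdiarmid} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
\end{thebibliography}
\end{document}
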